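# Seriation of Robinson matrices of arbitrary amplitude: optimal rates and a vanishing computational gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the difficulty of noisy seriation depends on the amplitude $A$ of the signal. The risk bounds of Berenfeld, Carpentier and Verzelen for Tœplitz and latent position matrices deteriorate as $A$ grows, and we ask whether a stronger signal can really be harder to order. Over all permuted $n\times n$ Robinson matrices with entries in $[0,A]$, $A\ge1$, observed in standard Gaussian noise, we show that the minimax Frobenius seriation risk is $\sqrt n\,(A\wedge n)^{1/4}$ up to logarithmic factors. We also construct a polynomial-time estimator whose risk is at most $n^{3/4}$, up to logarithmic factors, for every permuted Robinson matrix, with no bound on its entries. This estimator is therefore minimax optimal, up to these factors, on the whole Robinson class, where the matrix itself cannot be denoised. The statistical-computational gap predicted for bounded signals closes at $A\asymp n$.

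## 1 Introduction

### 1.1 Context and motivation

A symmetric matrix is Robinson if its entries do not increase as one moves away from the diagonal. In noisy seriation one observes $Y=X+E$, where $X$ becomes Robinson after an unknown reordering of the $n$ objects. An ordering $\pi$ is assessed by the Frobenius distance $\ell_2(\pi)$ from the reordered signal to the set of Robinson matrices.

Berenfeld, Carpentier and Verzelen [3] studied this loss for two stationary submodels with entries in $[0,A]$. Up to logarithms, their polynomial-time algorithm `PINES` has risk at most $A\sqrt n+\sqrt A\,n^{3/4}$ for Tœplitz matrices and $An^{3/4}$ for latent position matrices. For $A\asymp1$ the minimax risk is $\sqrt n$, and they give evidence that $n^{3/4}$ cannot be improved in polynomial time.

These bounds increase with the strength of the signal. They reach the trivial order $n$ at $A=\sqrt n$ and $A=n^{1/4}$ respectively. Yet the Robinson property is purely ordinal, and the loss makes sense without any bound on the entries. Does a large amplitude make seriation harder, and does it affect efficient and unrestricted procedures in the same way?

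We find that the amplitude raises the statistical rate but does not raise the polynomial-time guarantee $n^{3/4}$, so that the two eventually meet.

### 1.2 Related works

**General Robinson matrices.** Without noise, seriation is solvable in polynomial time [2]. Chepoi and Seston [6] approximate the best sup-norm fit within a constant factor. In Gaussian noise this gives $\ell_2$ risk $n\sqrt{\log n}$, which is the best amplitude-free polynomial-time guarantee we know of. Efficient $\ell_2$ seriation of general Robinson matrices is left open in [3], even for bounded entries.

**Structured models and computational barriers.** Other guarantees concern Tœplitz matrices under separation conditions [4], regular matrices or graphons [11, 12], and active sampling [5]. Flammarion, Mao and Rigollet [10] estimate permuted matrices with unimodal columns by least squares. Even, Giraud and Verzelen [9] extend the low-degree lower bound of [3] to permuted band matrices. The hard instances of [3, 9] have entries in $[0,1]$.

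**Ranking at low noise.** The closest statistical result is due to Pilliat, Carpentier and Verzelen [16]. They rank the rows of a bi-isotonic matrix whose column order is known, at every noise level. For square matrices their rate, after rescaling, is the expression that we obtain. They attain it in polynomial time, and at very low noise sorting the row sums is enough. In seriation the difference of two rows changes sign, so row sums do not order the objects. Moreover, the sign pattern depends on the unknown order.

### 1.3 Contributions

1. We give a randomized polynomial-time algorithm, `LinkSort`, with risk $O(n^{3/4}\log^{7/2}n)$ for **every** pre-Robinson matrix (Theorem 7). It needs no stationarity, separation or bound on the entries.

2. For every $A\in[1,\infty]$, we prove that the minimax risk is $\sqrt n\,(A\wedge n)^{1/4}$, up to a factor $\log^{9/8}n$ (Theorems 8 and 9). One estimator attains this rate for all $A$.

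3. It follows that `LinkSort` is minimax optimal up to logarithms when $A\ge n$. This conclusion uses no hardness conjecture.

For $A\ge n$, no estimator of $X$ improves on $Y$ by more than a constant factor in the worst case. Our algorithm therefore estimates comparisons. It collects statements of the form "$a$ and $c$ lie on the same side of $b$", all of which are true with high probability, and solves them as linear equations over $\mathbb F_2$. The solution is a tournament, which QuickSort turns into an order.

Enough such statements can be found because of a dichotomy. Entries close to a dyadic quantile of their column can be denoised after clipping. In any given row, all the other entries belong to $O(\log n)$ observable groups of columns, each lying on one side of that row.

### 1.4 Organization of the paper

Section 2 sets up the model. Section 3 describes the algorithm, and Section 4 determines the minimax risk. Section 5 compares the rates and credits the tools that we borrow. Proofs are in the appendices.

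**Notation.** We write $x\preceq y$ for $x\le Cy$ with $C$ a numerical constant, $x_+=\max(x,0)$, and $L=\lceil\log_2n\rceil+1$, where $n\ge2$. Row $a$ of a matrix $M$ is $M_a$. "With high probability" means with probability at least $1-Cn^{-8}$.

The factorization norm $\gamma_2(M)$ is the minimum of $\max_r\|P_r\|\max_j\|Q_j\|$ over all factorizations $M=PQ^\top$. It is invariant under transposition, does not increase on submatrices, and its balls are semidefinite representable [17].

## 2 Statistical model

An order is a permutation $\pi$, with $\pi(a)$ the position of object $a$. We say that $b$ is *between* $a$ and $j$ if $\pi(b)$ lies in the closed interval with endpoints $\pi(a)$ and $\pi(j)$. A *half-line* is an initial or final segment of the order. Let $\mathcal R(\pi)$ be the set of symmetric real matrices $R$ such that

$$R_{aj}\le R_{bj}\quad\text{whenever $b$ is between $a$ and $j$.}\tag{Rob}$$

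Let $\mathcal X_n(\infty)=\bigcup_\pi\mathcal R(\pi)$ be the set of pre-Robinson matrices, and $\mathcal X_n(A)$ its subset with entries in $[0,A]$. We observe

$$Y=X+E,\qquad X\in\mathcal X_n(A),\qquad E_{aj}\ \text{i.i.d. }\mathcal N(0,1).$$

The loss is that of [3]:

$$\ell_2(\pi)=\inf_{R\in\mathcal R(\pi)}\|X-R\|_F .$$

Fix $\pi^*$ with $X\in\mathcal R(\pi^*)$. Unless another order is named, sides, intervals and distances refer to $\pi^*$. We use two elementary properties.

**(P1)** If $X_{aj}>X_{bj}$, then $a$ and $j$ lie strictly on the same side of $b$. The superlevel sets of each column are intervals.

**(P2)** For $a\ne b$, there is a half-line $H_{ab}$ such that $X_{aj}-X_{bj}$ is nonnegative on $H_{ab}$ and nonpositive elsewhere.

Property (P1) is immediate from (Rob). For (P2), suppose that $a$ precedes $b$. The difference is nonnegative up to $a$, nonpositive from $b$ on, and nonincreasing in between by the symmetry of $X$. The other case follows by reversing the order.

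Both upper bounds rest on a reduction of the loss to pairs of rows. For $a\ne b$, set

$$c_\pi(a,b)=\sum_{j:\ b\text{ is between $a$ and $j$ for }\pi}(X_{aj}-X_{bj})_+^2 .$$

A *search tree* for $\pi$ is a rooted binary tree on $[n]$ whose in-order traversal is $\pi$. Two distinct objects are *related* if one is an ancestor of the other.

**Lemma 1.** *For every order $\pi$ and every search tree for $\pi$,*

$$\ell_2(\pi)^2\le10\sum_{(a,b)\text{ related}}c_\pi(a,b),$$

*where the sum is over ordered pairs. Consequently,*

$$\ell_2(\pi)^2\le20\sum_{a\ne b}\frac{c_\pi(a,b)}{|\pi(a)-\pi(b)|+1}.$$

## 3 Computational methods for seriation

### 3.1 A generic polynomial algorithm: `LinkSort`

The input is, for every object $b$, a graph $G_b$ on $[n]\setminus\{b\}$. Its edges are called *links*. Write $a\sim_bc$ if $a$ and $c$ are in the same connected component of $G_b$, and let

$$\Lambda_{ab}=\{j\ne b:\ j\not\sim_ba\}.$$

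The algorithm has two steps.

1. Solve over $\mathbb F_2$ the system
$$t_{ab}+t_{ba}=1\quad(a\ne b),\qquad t_{ab}=t_{cb}\quad(a\sim_bc).\tag{1}$$
Define a tournament by $a\to b$ if $t_{ab}=1$.

2. Sort recursively, starting from $S=[n]$. Draw a pivot $q$ uniformly among the elements of $S$ whose in-degree and out-degree within $S$ are both at most $7|S|/8$. Put its in-neighbours in $S$ on its left and its out-neighbours on its right, and recurse on both sets.

A link of $G_b$ is *correct* if its endpoints lie on the same side of $b$. If all links are correct, then $t_{ab}=\mathbf 1\{\pi^*(a)<\pi^*(b)\}$ solves (1). Other solutions may be far from transitive, but any of them will do.

**Assumption 2.**

(i) The system (1) has a solution.

(ii) There are numbers $\phi_a\ge0$ such that, for all $a\ne b$,
$$\sum_{j\in\Lambda_{ab}}(X_{aj}-X_{bj})_+^2\le\phi_a+\phi_b .$$

Point (ii) bounds the weight of the comparisons that the links miss. It allows some rows to be handled badly, and the algorithm does not need to know which ones.

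**Theorem 3.** *Under Assumption 2, for any solution of (1), the output $\hat\pi$ satisfies*

$$\mathbb E\,\ell_2(\hat\pi)^2\preceq L^2\sum_a\phi_a,$$

*where the expectation is over the pivots.*

### 3.2 Construction of the links

Let $J_0=\lfloor\log_{8/7}n\rfloor+1$ and $J=2J_0+3$. Draw independent standard Gaussian matrices $\Xi^0,\dots,\Xi^{J-1}$ with average $\bar\Xi$, and set

$$Y^i=Y+\sqrt J\,(\Xi^i-\bar\Xi).$$

A covariance computation shows that the matrices $E^i=Y^i-X$ are independent, with i.i.d. $\mathcal N(0,J)$ entries. We use the parameters

$$\varepsilon=5\sqrt{J\log n}\asymp L,\qquad \eta=2\varepsilon\sqrt n,\qquad \kappa=5\sqrt{n\log n},\qquad\lambda=C_0\sqrt n,$$

where $C_0$ is a large numerical constant. The graphs $G_b$ collect the links produced by three rules.

**Rule 1: large entrywise differences.** For $a,j\ne b$, link $a$ and $j$ in $G_b$ if $Y^0_{aj}-Y^0_{bj}>2\varepsilon$. The components obtained from this rule alone are the *coarse classes* of $b$.

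Let $\mathcal K=\{1,2,4,\dots\}\cap[n]$, and let $\theta^*_{kj}$ be the $k$-th largest entry of column $j$ of $X$. Say that $j\ne b$ is *flat for $b$* if $|X_{bj}-\theta^*_{kj}|\le4\varepsilon$ for some $k\in\mathcal K$, and *steep for $b$* otherwise. The last assertion of the next proposition is what removes the amplitude from the problem.

**Proposition 4.** *With high probability, the following hold for all $a\ne b$.*

(i) *The links of Rule 1 are correct.*

(ii) *$X_{aj}-X_{bj}\le4\varepsilon$ for all $j\in\Lambda_{ab}$.*

(iii) *The columns that are steep for $b$ lie in at most $3L$ coarse classes of $b$.*

**Rule 2: sums over a coarse class.** We want to link $a$ to a coarse class on which $X_a-X_b$ has a large positive part. Although we cannot estimate this vector, we can learn where it is positive.

Find $\hat X\in\mathbb R^{n\times n}$ and a matrix $V$, with one row $V_{ab}\in[0,1]^n$ for each ordered pair $a\ne b$, such that

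$$\begin{gathered}\gamma_2(V)\le2L,\qquad\|\hat X-Y^1\|_{\rm op}\le\eta,\\ \|(\hat X_a-\hat X_b)_+\|_1\le\langle V_{ab},Y^1_a-Y^1_b\rangle+\eta\quad\text{for all }a\ne b.\end{gathered}\tag{2}$$

These constraints are jointly convex. Then, for each $a\ne b$ and each coarse class $C$ of $b$, link $a$ to all of $C$ in $G_b$ if

$$\sum_{j\in C}V_{ab,j}\,(Y^2_{aj}-Y^2_{bj})>\eta .\tag{3}$$

**Proposition 5.** *With high probability, (2) is feasible, the links of Rule 2 are correct, and there are $\phi'_a\ge0$ with $\sum_a\phi'_a\preceq n^{3/2}L^3$ such that, for all $a\ne b$,*

$$\sum_{j\in\Lambda_{ab},\ j\text{ steep for }b}(X_{aj}-X_{bj})_+^2\le\phi'_a+\phi'_b .$$

**Rule 3: clipped matrices.** Let $\theta_{kj}$ be the $k$-th largest entry of column $j$ of $Y^0$. Let $f(x)$ be the projection of $\frac12+\frac{x}{20\varepsilon}$ onto $[0,1]$. Do the following for each $k\in\mathcal K$.

Set $Z^i_{aj}=f(Y^i_{aj}-\theta_{kj})$ for $i\ge1$, and find $\hat N\in[0,1]^{n\times n}$ with

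$$\gamma_2(\hat N)\le2L,\qquad\|\hat N-Z^1\|_{\rm op}\le\lambda.\tag{4}$$

For each $a\ne b$ and each $h\in\{2^{-1},\dots,2^{-L}\}$, start from

$$B=\{j\ne b:\ \hat N_{aj}-\hat N_{bj}\ge h\}.$$

Then repeat two steps for $i=1,\dots,J_0$.

* For every object $c$, compute an upper confidence bound on the squared error of row $c$ over $B$:
$$\hat e_c=\kappa+\sum_{j\in B}(Z^{2i+1}_{cj}-\hat N_{cj})(Z^{2i+2}_{cj}-\hat N_{cj}).$$
* Find all $c\in B$ such that
$$\sum_{j\in B}\big(\min(\hat N_{aj},\hat N_{cj})-\hat N_{bj}\big)_+^2>2(\hat e_a+\hat e_b+\hat e_c).\tag{5}$$
Link them to $a$ in $G_b$, and remove them from $B$.

Here the elements of $B$ serve both as rows and as columns. Test (5) certifies that rows $a$ and $c$ both exceed row $b$ in some common column, which is impossible if $b$ is between them.

**Proposition 6.** *With high probability, all the programs (4) are feasible, the links of Rule 3 are correct, and there are $\phi''_a\ge0$ with $\sum_a\phi''_a\preceq n^{3/2}L^5$ such that, for all $a\ne b$,*

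$$\sum_{j\in\Lambda_{ab},\ j\text{ flat for }b}(X_{aj}-X_{bj})_+^2\le\phi''_a+\phi''_b .$$

### 3.3 Seriation of arbitrary Robinson matrices

We run `LinkSort` on these graphs, with two conventions for unlikely events. If a convex program is infeasible, we omit the links that depend on it. If (1) has no solution, we keep only Rule 1 and raise its threshold to the smallest value, at least $2\varepsilon$, for which (1) is solvable.

**Theorem 7.** *The resulting estimator $\hat\pi$ is computable in randomized polynomial time and satisfies*

$$\sup_{X\in\mathcal X_n(\infty)}\mathbb E\,\ell_2(\hat\pi)\preceq n^{3/4}\log^{7/2}n .$$

By scaling, the bound at a known noise level $\sigma$ is $\sigma n^{3/4}\log^{7/2}n$. It tends to zero with $\sigma$, uniformly in $X$.

## 4 Information-theoretic bounds

### 4.1 Information-theoretic upper bound

Bounding the loss by the error of a matrix estimator, as in the least-squares analysis of [3], cannot give a rate below $\sqrt{n(A\wedge n)}$ (see Remark 10). We use confidence bands instead, to locate the entries where two candidate solutions may disagree, and we concentrate our tests there.

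Split $Y$ as above into two independent copies $Y^0,Y^1$ with noise variance $2$. Put $\tau=7\sqrt{\log n}$.

**Bands.** Given an order $\pi$, label the objects by their positions. For $i\le j$, call an integer $g\ge1$ *admissible* if $g\le\min(i,n+1-j)$ and $2(g-1)\le j-i$. Consider the $g\times g$ squares

$$O_g=(i-g,i]\times[j,j+g),\qquad I_g=[i,i+g)\times(j-g,j].$$

Write $\bar Y^0(\cdot)$ for the average of $Y^0$ over a square. Optimizing over admissible $g$, define

$$\underline M^\pi_{ij}=\max_g\{\bar Y^0(O_g)-\tau/g\},\qquad \overline M^\pi_{ij}=\min_g\{\bar Y^0(I_g)+\tau/g\}.$$

Extend both matrices by symmetry and return to the original labels. With entrywise absolute values, set

$$W^\pi=\overline M^\pi-\underline M^\pi,\qquad U^{\pi,\pi'}=|\overline M^{\pi'}-\overline M^{\pi}|+|W^\pi|+|W^{\pi'}|.$$

**Tests.** For every pair of orders $\pi,\pi'$, the family $\mathcal T$ contains the matrix $\overline M^{\pi'}-\overline M^{\pi}$. It also contains every matrix $T$ that represents a linear form

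$$\langle T,D\rangle=\sum_{(a,b):\ \pi(a)-\pi(b)=s}\ \sum_{j\in Q_a}\big(U^{\pi,\pi'}_{aj}+U^{\pi,\pi'}_{bj}\big)(D_{aj}-D_{bj}).\tag{6}$$

Here $0<|s|<n$, and each $Q_a$ is the intersection of a half-line of $\pi$ with a half-line of $\pi'$.

**Estimator.** Let $\nu=C_1\sqrt{n\log n}$, with $C_1$ a large numerical constant. Call $\pi$ *acceptable* if some $\tilde X\in\mathcal R(\pi)$ satisfies

$$\underline M^\pi\le\tilde X\le\overline M^\pi\quad\text{and}\quad|\langle T,Y^1-\tilde X\rangle|\le\nu\|T\|_F\ \text{ for all }T\in\mathcal T.$$

Let $\tilde\pi$ minimize $\|W^\pi\|_F$ among acceptable orders. If there is none, let it minimize the Frobenius distance from $Y^0$ to $\mathcal R(\pi)$. This estimator does not use $A$.

**Theorem 8.** *For every $A\in[1,\infty]$,*

$$\sup_{X\in\mathcal X_n(A)}\mathbb E\,\ell_2(\tilde\pi)\preceq\sqrt n\,(A\wedge n)^{1/4}\log^{9/8}n .$$

### 4.2 Information-theoretic lower bound

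**Theorem 9.** *For $n$ larger than a numerical constant, every $A\in[1,\infty]$, and every possibly randomized estimator $\hat\pi$,*

$$\sup_{X\in\mathcal X_n(A)}\mathbb E\,\ell_2(\hat\pi)\succeq\sqrt n\,(A\wedge n)^{1/4}.$$

The construction shows why a large amplitude hurts. A row can have of order $A\wedge n$ steps, and an entry next to a step can be raised without breaking monotonicity. Two rows can then differ at $\sqrt{A\wedge n}$ of these entries without the data revealing which row is the larger.

**Remark 10.** The proofs also show that the minimax Frobenius risk for estimating $X$ is $\sqrt{n(A\wedge n)}$ up to logarithms (Appendix C.3). The seriation rate is the geometric mean of this rate and $\sqrt n$.

## 5 Discussion

### 5.1 The computational gap as a function of the amplitude

Up to logarithmic factors, the rates over $\mathcal X_n(A)$ are as follows.

| | $A\asymp1$ | $1\le A\le n$ | $n\le A\le\infty$ |
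|---|---|---|---|
| Matrix estimation, minimax | $\sqrt n$ | $\sqrt n\,A^{1/2}$ | $n$ |
| Seriation, minimax | $\sqrt n$ | $\sqrt n\,A^{1/4}$ | $n^{3/4}$ |
| Seriation, guarantee of `LinkSort` | $n^{3/4}$ | $n^{3/4}$ | $n^{3/4}$ |

The ratio between the best polynomial-time risk and the minimax risk is thus at most $1\vee(n/A)^{1/4}$, up to logarithms. The hard instances of [3, 9] belong to $\mathcal X_n(A)$ for every $A\ge1$, so their low-degree bounds suggest that this is its true order. The existence of the gap for $A\ll n$ rests on that evidence. Its absence for $A\ge n$ is proved.

The amplitude also separates the general model from its stationary submodels. For these, the minimax risk is $O(\sqrt{n\log n})$ throughout $1\le A\le n$ [3].

### 5.2 Further discussion of existing literature

**Origin of the tools.** Finding the two sides of an object through connected components is the principle of `PINES` and of the procedure in [11]. Rule 1 is a noisy version of the paths avoiding a vertex of Laurent, Seminaroti and Tanigawa [13]. Parity constraints on ordered pairs appear in McConnell's certificate for the consecutive-ones property [15]. QuickSort on non-transitive tournaments was analysed by Ailon, Charikar and Newman [1]. Checking monotonicity along a search tree goes back to [8]. The use of many independent copies of the data follows [14, 16], and the bands of Section 4 are a bivariate analogue of Dümbgen's [7].

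**Comparison with `PINES`.** Theorem 7 covers both models of [3], and improves their bounds once $A$ exceeds a power of $\log n$. On the other hand, `PINES` is much faster, has smaller logarithmic factors, and allows heteroscedastic subgaussian noise. Our proofs use Gaussian noise of known variance, in particular to split the sample.

## 6 Conclusion

The minimax seriation risk grows like the fourth root of the amplitude and saturates at $n^{3/4}$. One polynomial-time algorithm attains the latter rate, up to logarithms, on all pre-Robinson matrices. Two questions remain: the exact logarithmic factors, and an amplitude-free guarantee under noise of unknown, entry-dependent variance.

## References

[1] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.

[2] J. Atkins, E. Boman, B. Hendrickson. A spectral algorithm for seriation and the consecutive ones problem. *SIAM J. Comput.*, 1998.

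[3] C. Berenfeld, A. Carpentier, N. Verzelen. Seriation of Tœplitz and latent position matrices: optimal rates and computational trade-offs. arXiv:2408.10004.

[4] T. T. Cai, R. Ma. Matrix reordering for noisy disordered matrices: optimality and computationally efficient algorithms. *IEEE Trans. Inform. Theory*, 2023.

[5] J. Cheshire, Y. Issartel. Active seriation: efficient ordering recovery with statistical guarantees. arXiv:2603.15336.

[6] V. Chepoi, M. Seston. Seriation in the presence of errors: a factor 16 approximation algorithm for $l_\infty$-fitting Robinson structures to distances. *Algorithmica*, 2011.

[7] L. Dümbgen. Optimal confidence bands for shape-restricted curves. *Bernoulli*, 2003.

[8] F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld, M. Viswanathan. Spot-checkers. *J. Comput. System Sci.*, 2000.

[9] B. Even, C. Giraud, N. Verzelen. Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. arXiv:2507.07946.

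[10] N. Flammarion, C. Mao, P. Rigollet. Optimal rates of statistical seriation. *Bernoulli*, 2019.

[11] Y. Issartel, C. Giraud, N. Verzelen. Minimax optimal seriation in polynomial time. arXiv:2405.08747.

[12] J. Janssen, N. Lin, A. Smith. Convergence rates of ordering, testing and estimation procedures for graphons with fast boundary decay rates. arXiv:2605.27172.

[13] M. Laurent, M. Seminaroti, S. Tanigawa. A structural characterization for certifying Robinsonian matrices. *Electron. J. Combin.*, 2017.

[14] A. Liu, A. Moitra. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. *COLT*, 2020.

[15] R. McConnell. A certifying algorithm for the consecutive-ones property. *SODA*, 2004.

[16] E. Pilliat, A. Carpentier, N. Verzelen. Optimal permutation estimation in crowd-sourcing problems. arXiv:2211.04092.

[17] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

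[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Preliminaries

### A.1 Matrix bounds

Besides Gaussian tails and Hoeffding's inequality, we use two standard bounds for an $n\times n$ matrix $M$ with independent centred entries [18].

* If the entries are standard Gaussian, then $\mathbb P(\|M\|_{\rm op}>2\sqrt n+t)\le2e^{-t^2/2}$.
* If they lie in $[-1,1]$, then $\|M\|_{\rm op}\le C_0\sqrt n$ with probability at least $1-n^{-10}$, for $C_0$ large enough.

**Lemma 11.**

(i) *If the rows of $V$ are indicators of intervals of one order on $[n]$, then $\gamma_2(V)\le2L$.*

(ii) *If $V$ has $m$ columns and $M$ is $m\times m$, then*
$$\sum_a\max_r|\langle V_r,M_a\rangle|\le m\,\gamma_2(V)\,\|M\|_{\rm op}.$$
*In particular, $\|M\|_F^2\le m\,\gamma_2(M)\|M\|_{\rm op}$.*

*Proof.* (i) An interval is a disjoint union of at most $2L$ dyadic intervals, and a point belongs to at most $L$ dyadic intervals. Factorizing through the dyadic intervals gives $\gamma_2(V)\le\sqrt{2L}\sqrt L$.

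(ii) Write $V=PQ^\top$ with $\|P_r\|\le1$ and $\|Q_j\|\le\gamma_2(V)$. Then $|\langle V_r,M_a\rangle|\le\|(MQ)_a\|$. The sum of these norms is at most $\sqrt m\,\|MQ\|_F\le\sqrt m\,\|M\|_{\rm op}\|Q\|_F$, and $\|Q\|_F\le\sqrt m\,\gamma_2(V)$. For the last claim take $V=M$. ∎

### A.2 Proof of Lemma 1

Label the objects by their positions under $\pi$.

*Step 1: one half-column.* Fix $j$ and let $x_i=X_{ij}$ for $i\ge j$. In this step we only consider ancestors in $[j,n]$. Going down the tree, define $y_i$ as the projection of $x_i$ onto

$$\big[\max\{y_p:\ p>i\},\ \min\{y_p:\ p<i\}\big],$$

where $p$ ranges over the ancestors of $i$, and an empty set imposes no constraint. By induction, $y$ is nonincreasing on related pairs. Any two ancestors of $i$ are related, so the interval is nonempty. Any two indices have their lowest common ancestor between them, so $y$ is nonincreasing on $[j,n]$.

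If $y_i<x_i$, then $y_i=y_p$ for an ancestor $p<i$. If also $y_p<x_p$, repeat the argument from $p$. We end at an ancestor $p<i$ with $x_p\le y_p=y_i$, so that $x_i-y_i\le x_i-x_p$. Similarly, if $y_i>x_i$, there is an ancestor $p>i$ with $y_i-x_i\le x_p-x_i$.

Thus every nonzero $(y_i-x_i)^2$ is bounded by the term of index $j$ in $c_\pi(i,p)$ or in $c_\pi(p,i)$, for some ancestor $p$ of $i$.

*Step 2: assembling the half-columns.* Apply Step 1 on both sides of every $j$, and use the symmetry of $X$. We get two arrays $F,F'$ on $\{i\le j\}$, with $F$ nonincreasing in $j$ and $F'$ nondecreasing in $i$. In the Euclidean norm on this triangle,

$$\|F-X\|^2+\|F'-X\|^2\le\sum_{(a,b)\text{ related}}c_\pi(a,b).$$

Fill both arrays below the diagonal with one constant larger than all their entries. Let $R$ be obtained by sorting each row of $F'$ in nonincreasing order. The added entries stay in place. Sorting preserves entrywise inequalities between rows, so $R$ is monotone in both directions.

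The rows of $F$ are already sorted, so the rearrangement inequality gives $\|R-F\|\le\|F'-F\|$. Hence, on the triangle,

$$\|R-X\|^2\le\big(2\|F-X\|+\|F'-X\|\big)^2\le5\big(\|F-X\|^2+\|F'-X\|^2\big).$$

The symmetric extension of the upper triangle of $R$ lies in $\mathcal R(\pi)$, which proves the first claim.

For the second claim, average over the search tree obtained by inserting the objects in uniformly random order. Two objects are related exactly when one of them is inserted first among the objects between them. This has probability $2/(|\pi(a)-\pi(b)|+1)$. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Theorem 3

In a tournament on $s$ vertices, suppose that $r\ge1$ vertices have in-degree above $7s/8$. They have out-degree below $s/8-1$, and one of them has out-degree at least $(r-1)/2$. Hence $r<s/4$. The same holds with the degrees exchanged, so at least half of the vertices are eligible pivots.

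The recursion therefore defines a search tree for $\hat\pi$ with at most $L'\preceq L$ levels. Between related objects, the arc of the tournament agrees with $\hat\pi$.

Let $a,b$ be related, and let $b$ be between $a$ and $j$ for $\hat\pi$. The index $j=b$ contributes nothing to $c_{\hat\pi}(a,b)$, because $X_{ab}\le X_{bb}$. Up to reversing the order and all arcs, assume $\hat\pi(j)<\hat\pi(b)<\hat\pi(a)$. Then $b\to a$.

* If $j\to b$, then $t_{jb}\ne t_{ab}$, so $j\in\Lambda_{ab}$.
* If $b\to j$, then $j$ and $b$ are not related. Their lowest common ancestor $q$ lies strictly between them, and $j\to q\to b$. Since $q$ is an ancestor of $b$ and $a$ is related to $b$, the objects $q$ and $a$ are related. Hence $q\to a$. The path $j\to q\to a$ gives $j\in\Lambda_{aq}$, and the path $q\to b\to j$ gives $j\in\Lambda_{qb}$.

In the second case we use

$$(X_{aj}-X_{bj})_+^2\le2(X_{aj}-X_{qj})_+^2+2(X_{qj}-X_{bj})_+^2 .$$

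Summing over $j$ and applying Assumption 2(ii), we obtain

$$c_{\hat\pi}(a,b)\le\phi_a+\phi_b+2\sum_{q\text{ ancestor of }b}(\phi_a+\phi_b+2\phi_q).$$

Let $\Phi_i$ be the sum of $\phi$ over $i$ and its ancestors. If $i$ is the deeper of $a$ and $b$, the right-hand side is at most $(2L'+1)(\phi_a+\phi_b)+4\Phi_i$. Sum over the ancestors of $i$, and then over $i$. Lemma 1 yields

$$\ell_2(\hat\pi)^2\preceq L^2\sum_i\phi_i+L\sum_i\Phi_i .$$

Finally, $\sum_i\Phi_i=\sum_q|S_q|\phi_q$, where $S_q$ is the set from which the pivot $q$ was drawn. Given that set $S$, we have $\mathbb E[|S|\phi_q]\le2\sum_{a\in S}\phi_a$. The sets at one level are disjoint, so $\mathbb E\sum_i\Phi_i\le2L'\sum_a\phi_a$. ∎

### B.2 Proof of Proposition 4

With high probability $\|E^0\|_\infty\le\varepsilon$, and we work on this event. A link of Rule 1 implies $X_{aj}>X_{bj}$, so it is correct by (P1). If $X_{aj}-X_{bj}>4\varepsilon$, then $a$ and $j$ are in the same coarse class of $b$. This proves (i) and (ii).

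Let $j$ be steep for $b$. Let $k$ be the largest element of $\mathcal K$ with $\theta^*_{kj}\ge X_{bj}$; it exists because $k=1$ qualifies. By steepness, $\theta^*_{kj}>X_{bj}+4\varepsilon$. So the $k$ objects with the largest entries in column $j$ all belong to the coarse class of $j$.

These objects lie in $\{a:X_{aj}\ge X_{bj}\}$. This set is an interval containing $b$, and it has fewer than $2k$ elements by maximality of $k$. The class of $j$ therefore contains at least $k$ objects at distance less than $2k$ from $b$.

There are fewer than $4k$ objects at such a distance. So at most three classes arise for each $k$, and $|\mathcal K|\le L$. ∎

### B.3 Proof of Proposition 5

For a fixed $v\in[0,1]^n$ and $a\ne b$, we have $\mathbb P(|\langle v,E^i_a-E^i_b\rangle|>\eta)\le2n^{-25}$. Let $V^*_{ab}$ be the indicator of the half-line $H_{ab}$ of (P2). With high probability, the conclusions of Proposition 4 hold together with the following:

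* $\|E^1\|_{\rm op}\le\eta$;
* $|\langle V^*_{ab},E^1_a-E^1_b\rangle|\le\eta$ for all $a\ne b$;
* the noise in each of the at most $n^3$ statistics (3) is at most $\eta$ in absolute value.

The last point uses that $V$ and the coarse classes are independent of $Y^2$.

*Feasibility and correctness.* By (P2), $\langle V^*_{ab},X_a-X_b\rangle=\|(X_a-X_b)_+\|_1$. With Lemma 11(i), this shows that $(X,V^*)$ satisfies (2). If (3) holds, some $j\in C$ has $X_{aj}>X_{bj}$. Then $a$ is on the same side of $b$ as $j$, and hence as all of $C$.

*Accuracy of $V$.* Let $\Delta=X-\hat X$, so that $\|\Delta\|_{\rm op}\le2\eta$. Set

$$\psi_a=\max_r|\langle V^*_r,\Delta_a\rangle|+\max_r|\langle V_r,E^1_a\rangle|.$$

Lemma 11(ii) gives $\sum_a\psi_a\le6Ln\eta$. Fix $a\ne b$ and write $d=X_a-X_b$. By (2),

$$\begin{aligned}\|d_+\|_1=\langle V^*_{ab},d\rangle&\le\|(\hat X_a-\hat X_b)_+\|_1+\langle V^*_{ab},\Delta_a-\Delta_b\rangle\\&\le\langle V_{ab},d\rangle+\eta+\psi_a+\psi_b .\end{aligned}$$

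Every term $(d_j)_+-V_{ab,j}d_j$ is nonnegative. Therefore, for any set $Q$ of columns,

$$\sum_{j\in Q}(d_j)_+\le\sum_{j\in Q}V_{ab,j}d_j+\eta+\psi_a+\psi_b .\tag{7}$$

*Missed comparisons.* Let $Q$ be the union of the coarse classes of $b$ that contain a steep column of $\Lambda_{ab}$. There are at most $3L$ such classes. Each of them failed (3), and so satisfies $\sum_{j\in C}V_{ab,j}d_j\le2\eta$. By (7) and Proposition 4(ii),

$$\sum_{j\in\Lambda_{ab},\ j\text{ steep for }b}(d_j)_+^2\le4\varepsilon\,(7L\eta+\psi_a+\psi_b).$$

Take $\phi'_a=4\varepsilon(4L\eta+\psi_a)$. Then $\sum_a\phi'_a\preceq\varepsilon Ln\eta\preceq n^{3/2}L^3$. ∎

### B.4 Proof of Proposition 6

Condition on $Y^0$, with $\|E^0\|_\infty\le\varepsilon$. Then $|\theta_{kj}-\theta^*_{kj}|\le\varepsilon$. We fix $k$ until the last step.

*Step 1: the clipped signal.* Let $\bar f(x)=\mathbb Ef(x+\sqrt J\,\zeta)$ with $\zeta\sim\mathcal N(0,1)$. This function is nondecreasing, and

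$$\bar f'(x)=\frac{\mathbb P(|x+\sqrt J\zeta|<10\varepsilon)}{20\varepsilon}\ge\frac1{40\varepsilon}\qquad\text{for }|x|\le9\varepsilon.\tag{8}$$

The matrices $Z^i$ are independent. Their entries are independent, lie in $[0,1]$, and have means $N_{aj}=\bar f(X_{aj}-\theta_{kj})$.

The matrix $N$ need not be symmetric, but it satisfies the inequalities (Rob). In the decomposition $N=\int_0^1\mathbf 1\{N>t\}\,dt$, each column of the integrand is thus the indicator of an interval. Lemma 11(i) gives $\gamma_2(N)\le2L$.

With high probability $\|Z^1-N\|_{\rm op}\le\lambda$ for every $k$, so (4) is feasible. The error $e=\hat N-N$ then satisfies $\gamma_2(e)\le4L$ and $\|e\|_{\rm op}\le2\lambda$. Write $e_c(B)=\sum_{j\in B}e_{cj}^2$ and $\chi_c=e_c([n])$. Applying Lemma 11(ii) to principal submatrices gives

$$\sum_{c\in B}e_c(B)\le8L\lambda|B|\qquad\text{for every }B\subset[n].\tag{9}$$

In particular, $\sum_c\chi_c\le8L\lambda n$.

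In round $i$, the set $B$ and the matrix $\hat N$ are independent of $Z^{2i+1}$ and $Z^{2i+2}$. Given the past, $\hat e_c-\kappa$ is a sum of at most $n$ independent variables in $[-1,1]$, with total mean $e_c(B)$. By Hoeffding's inequality,

$$e_c(B)\le\hat e_c\le e_c(B)+2\kappa\tag{10}$$

fails with probability at most $2n^{-12.5}$. There are $O(n^3L^3)$ choices of $(k,a,b,h,i,c)$, so with high probability (10) holds for all of them.

*Step 2: correctness.* Suppose that $b$ is between $a$ and $c$. For each $j$, the object $b$ is then between $a$ and $j$, or between $c$ and $j$. Hence $\min(N_{aj},N_{cj})\le N_{bj}$, and

$$\big(\min(\hat N_{aj},\hat N_{cj})-\hat N_{bj}\big)_+^2\le\big(\max(|e_{aj}|,|e_{cj}|)+|e_{bj}|\big)^2\le2(e_{aj}^2+e_{bj}^2+e_{cj}^2).$$

By (10), test (5) fails.

*Step 3: progress in one round.* Set

$$\Gamma_{ab}=36(\chi_a+\chi_b+64L\lambda+4\kappa).$$

We claim that if $s=|B|$ satisfies $h^2s>\Gamma_{ab}$, then the round removes at least $s/8$ elements.

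At least $s/2$ elements of $B$ lie weakly on one side of $a$. Let $B'$ consist of the $\lceil s/4\rceil$ among them that are closest to $a$. For each $c\in B'$, there are at least $s/4$ columns $j\in B$ such that $c$ is between $a$ and $j$. For these columns $N_{cj}\ge N_{aj}$, and therefore

$$h\le\big(\min(\hat N_{aj},\hat N_{cj})-\hat N_{bj}\big)_++|e_{aj}|+|e_{cj}|.$$

Squaring and summing, we find that the left-hand side of (5) is at least $h^2s/12-\chi_a-e_c(B)$.

By (9), at most $s/8$ elements $c\in B$ have $e_c(B)>64L\lambda$. So at least $s/8$ elements of $B'$ have $e_c(B)\le64L\lambda$. For each of them, the left-hand side of (5) exceeds

$$\Gamma_{ab}/12-\chi_a-64L\lambda\ \ge\ 2(\chi_a+\chi_b+64L\lambda)+12\kappa\ \ge\ 2(\hat e_a+\hat e_b+\hat e_c).$$

This proves the claim. The sets $B$ decrease and $n(7/8)^{J_0}<1$, so the final set satisfies $h^2|B|\le\Gamma_{ab}$.

*Step 4: summing over scales.* Elements of $\Lambda_{ab}$ are never removed. Hence, for each $h$, at most $\Gamma_{ab}/h^2$ of them satisfy $\hat N_{aj}-\hat N_{bj}\ge h$. A dyadic decomposition gives

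$$\sum_{j\in\Lambda_{ab}}(\hat N_{aj}-\hat N_{bj})_+^2\le n4^{-L}+4L\Gamma_{ab}.$$

Replacing $\hat N$ by $N$ and using $\kappa\preceq L\sqrt n$, we get

$$\sum_{j\in\Lambda_{ab}}(N_{aj}-N_{bj})_+^2\preceq L(\chi_a+\chi_b+L\sqrt n).\tag{11}$$

*Step 5: back to $X$.* We now mark the dependence on $k$ by a superscript. Let $j\in\Lambda_{ab}$ be flat for $b$, with $X_{aj}>X_{bj}$. For some $k$ we have $|X_{bj}-\theta_{kj}|\le5\varepsilon$. Proposition 4(ii) then gives $|X_{aj}-\theta_{kj}|\le9\varepsilon$. By (8),

$$X_{aj}-X_{bj}\le40\varepsilon\,(N^k_{aj}-N^k_{bj}).$$

Summing (11) over $k$ proves the required inequality with

$$\phi''_a=C\varepsilon^2L\sum_{k\in\mathcal K}(\chi^k_a+L\sqrt n).$$

By (9), $\sum_a\phi''_a\preceq\varepsilon^2L^3n^{3/2}\preceq L^5n^{3/2}$. ∎

### B.5 Proof of Theorem 7

On the intersection $\mathcal E$ of the events of Propositions 4–6, all links are correct. Assumption 2 then holds with $\phi=\phi'+\phi''$. By Theorem 3, the conditional expectation of $\ell_2(\hat\pi)^2$ is $O(n^{3/2}L^7)$ on $\mathcal E$.

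Outside $\mathcal E$, let $\mu=\max(\varepsilon,\|E^0\|_\infty)$. Rule 1 with threshold $2\mu$ produces only correct links. So, by our conventions, the graphs that are used always give a solvable system and contain these links. Assumption 2 therefore always holds with $\phi_a=8n\mu^2$. By Theorem 3 and the Cauchy–Schwarz inequality,

$$\mathbb E[\ell_2(\hat\pi)^2\mathbf 1_{\mathcal E^c}]\preceq L^2n^2\,(\mathbb E\mu^4)^{1/2}\,\mathbb P(\mathcal E^c)^{1/2}\preceq L^4n^{-2}.$$

Jensen's inequality gives the risk bound.

The algorithm performs polynomially many tests and linear solves over $\mathbb F_2$. It also solves $O(L)$ semidefinite feasibility problems of polynomial size. Exact solutions are not needed: doubling $2L$, $\eta$ and $\lambda$ in (2) and (4) changes only the constants in the analysis. ∎

## Appendix C. Proofs of Section 4

### C.1 Proof of Theorem 8

*Step 1: the true band.* Label the objects by $\pi^*$. With high probability, for every $g$, the average of $E^0$ over each $g\times g$ square of consecutive indices is at most $\tau/g$ in absolute value. Entries of $X$ are at most $X_{ij}$ on $O_g$ and at least $X_{ij}$ on $I_g$. Hence $\underline M^{\pi^*}\le X\le\overline M^{\pi^*}$. For admissible $g$, we also have

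$$W^{\pi^*}_{ij}\le\delta_{ij}(g)+4\tau/g,\qquad \delta_{ij}(g)=X_{i+g-1,\,j-g+1}-X_{i-g+1,\,j+g-1}\ge0 .$$

Taking $g=1$ gives $0\le W^{\pi^*}\le4\tau$, so $\|W^{\pi^*}\|_F\le4\tau n$.

Suppose that $A<\infty$. The upper triangle of $X$ is monotone along each of its fewer than $2n$ antidiagonals. By telescoping, $\sum\delta_{ij}(g)\le4ngA$, where the sum is over the entries for which $g$ is admissible. There are at most $4ng$ other entries. Thus

$$\#\{i\le j:\ W^{\pi^*}_{ij}>8\tau/g\}\le4ng+ng^2A/\tau .$$

Summing over $g=2,4,\dots,2^L$ gives

$$\|W^{\pi^*}\|_F^2\preceq\tau^2+\sum_g\frac{\tau^2}{g^2}\Big(ng+\frac{ng^2A}\tau\Big)\preceq n\tau^2+nA\tau L .$$

In all cases, $w:=\|W^{\pi^*}\|_F\preceq\sqrt{n(A\wedge n)}\,\log^{3/4}n$.

*Step 2: the tests.* The family $\mathcal T$ depends only on $Y^0$. It has at most $(n!)^2\big(1+2n(2n+2)^{2n}\big)$ elements. For $C_1$ large, with high probability $|\langle T,E^1\rangle|\le\nu\|T\|_F$ for all $T\in\mathcal T$.

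On these two events, $\pi^*$ is acceptable with witness $X$. Write $\pi=\tilde\pi$, let $\tilde X$ be its witness, and set $D=X-\tilde X$. Then $\|W^\pi\|_F\le w$, and

$$|\langle T,D\rangle|\le2\nu\|T\|_F\qquad\text{for all }T\in\mathcal T.\tag{12}$$

*Step 3: an envelope for $D$.* Let $T_0=\overline M^{\pi^*}-\overline M^\pi$ and $U=U^{\pi,\pi^*}$. Since $X$ and $\tilde X$ lie in their bands, $|D-T_0|\le W^\pi+W^{\pi^*}$ entrywise. Hence $|D|\le U$. By (12),

$$\|T_0\|_F^2\le\langle T_0,D\rangle+2w\|T_0\|_F\le(2\nu+2w)\|T_0\|_F .$$

It follows that $\|U\|_F\le2\nu+4w$.

*Step 4: the loss.* Fix $s$ with $0<|s|<n$. For each pair with $\pi(a)-\pi(b)=s$, let

$$Q_a=H_{ab}\cap\{j:\ b\text{ is between $a$ and $j$ for }\pi\}.$$

All nonzero terms of $c_\pi(a,b)$ have their index in $Q_a$. For $j\in Q_a$ we have $\tilde X_{aj}\le\tilde X_{bj}$, so

$$0\le X_{aj}-X_{bj}\le D_{aj}-D_{bj}\le U_{aj}+U_{bj}.$$

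Let $T$ be the corresponding test (6). Each object occurs at most once as $a$ and at most once as $b$, so $\|T\|_F\le4\|U\|_F$. By (12),

$$\sum_{\pi(a)-\pi(b)=s}c_\pi(a,b)\le\langle T,D\rangle\le8\nu(2\nu+4w).$$

The second part of Lemma 1 now gives

$$\ell_2(\tilde\pi)^2\preceq\nu(\nu+w)\log n\preceq n\sqrt{A\wedge n}\,\log^{9/4}n .$$

*Step 5: the exceptional event.* Taking $g=1$ in the bands shows that any witness satisfies $\|\tilde X-X\|_\infty\le\tau+\|E^0\|_\infty$. If no order is acceptable, then $\ell_2(\tilde\pi)\le2\|E^0\|_F$. So we always have $\ell_2(\tilde\pi)\le2n(\tau+\|E^0\|_\infty)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(1)$ to the risk. ∎

### C.2 Proof of Theorem 9

*Step 1: the prior.* Assume $n\ge6000$, and set

$$m=\lfloor n/3\rfloor,\quad k=\lfloor\sqrt{A\wedge m}\rfloor,\quad q=\lfloor m/k^2\rfloor,\quad K=\lfloor n/q\rfloor,\quad u=1/10 .$$

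Then $q\ge m/(2k^2)$ and $K\le8k^2$.

Divide the objects into two types. The set $\mathcal P$ consists of $m$ pairs, indexed by $r\in[m]$. The set $\mathcal C$ consists of the other objects, indexed by $j\in[n-2m]$. Entries within $\mathcal P$ and within $\mathcal C$ equal $u(K+2)$. The entry between either member of pair $r$ and $j\in\mathcal C$ is initially

$$u\big(K-\lfloor(r+j)/q\rfloor\big).$$

The *candidates* of pair $r$ are the $k^2$ indices $j\in[qk^2]$ such that $q$ divides $r+j$. Split them into $k$ fixed groups of size $k$. Independently for each $r$:

* form a set $\xi_r$ by drawing one candidate uniformly and independently from each group;
* draw one member $\omega_r$ of the pair uniformly;
* raise by $u$, symmetrically, the entries between $\omega_r$ and $\xi_r$.

A raised entry equals the initial value for the index sum $r+j-1$. So the entries between the two types remain nonincreasing in $r+j$, and they are at most $u(K+1)$.

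Order the objects as pair $m$, …, pair $1$, and then $j=1,2,\dots$, with $\omega_r$ second in its pair. The matrix is Robinson for this order. Its entries lie in $[0,10uk^2]\subset[0,A]$.

*Step 2: the raised members cannot be identified.* Only the entries between pair $r$ and its candidates carry information on $\omega_r$. Let $P_1,P_2$ be their laws given the two values of $\omega_r$, and $P_0$ their law when nothing is raised. For an independent copy $\xi'_r$ of $\xi_r$,

$$1+\chi^2(P_i\|P_0)=\mathbb E\,e^{2u^2|\xi_r\cap\xi_r'|}=\Big(1+\frac{e^{2u^2}-1}k\Big)^k\le1.03 .$$

Hence $\mathrm{TV}(P_1,P_2)\le\sqrt{0.03}<1/2$. Any guess of $\omega_r$ is therefore wrong with probability at least $1/4$.

*Step 3: from guesses to the loss.* We use the following observation. If $b$ is between $a$ and $j$ for $\hat\pi$, and $X_{aj}-X_{bj}\ge u$, then every $R\in\mathcal R(\hat\pi)$ satisfies

$$(X_{aj}-R_{aj})^2+(X_{bj}-R_{bj})^2\ge u^2/2.\tag{13}$$

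Let $t=\lfloor m/2000\rfloor$. Define the *core* of each type by deleting its first $2t$ and last $2t$ members in the order $\hat\pi$. There are two cases.

*(a) Neither core entirely precedes the other.* Then some position has at least $2t$ objects of each type on each side. Scan from the left until one type has appeared $t$ times. At least $t$ objects of the other type remain before that position, and at least $t$ objects of the first type come after it.

We obtain three successive sets $S_1,S_2,S_3$ of size $t$, with $S_1,S_3$ of one type and $S_2$ of the other. Match $S_1$ with $S_2$, and apply (13) to each matched pair and each $j\in S_3$. The entries involved are distinct, so $\ell_2(\hat\pi)^2\ge u^2t^2/2$. In this case, guess the $\omega_r$ arbitrarily.

*(b) One core entirely precedes the other.* Reversing $\hat\pi$ does not change its loss, so assume that the core of $\mathcal P$ comes first. Guess that $\omega_r$ is the later member of pair $r$. If this guess is wrong and both members lie in the core, then (13) applies to the pair and to every $j\in\xi_r$ in the core of $\mathcal C$.

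Let $F$ be the number of wrong guesses, and let $n_j=\#\{r:j\in\xi_r\}$. At most $4t$ pairs and $4t$ elements of $\mathcal C$ are not contained in the cores. By the Cauchy–Schwarz inequality, in case (b),

$$\frac2{u^2}\,\ell_2(\hat\pi)^2\ge\Theta:=k(F-4t)-\Big(4t\sum_jn_j^2\Big)^{1/2}.$$

Since $\Theta\le km\le m^2\preceq t^2$, the bound $\ell_2(\hat\pi)^2\succeq\Theta_+$ holds in both cases.

*Step 4: conclusion.* Step 2 gives $\mathbb EF\ge m/4$. At most $m$ columns are candidates. For each of them, $n_j$ is binomial with at most $\lceil m/q\rceil\le2k^2$ trials and success probability $1/k$. So $\mathbb En_j^2\le6k^2$, and

$$\mathbb E\Theta\ge km\Big(\frac14-\frac{4t}m-\sqrt{\frac{24t}m}\Big)\ge\frac{km}8 .$$

As $\Theta_+\le km$, the Bayes risk satisfies

$$\mathbb E\,\ell_2(\hat\pi)\succeq\mathbb E\sqrt{\Theta_+}\ge\frac{\mathbb E\Theta_+}{\sqrt{km}}\ge\frac{\sqrt{km}}8\succeq\sqrt n\,(A\wedge n)^{1/4}.\qquad∎$$

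### C.3 Proof of Remark 10

For the upper bound, estimate $X$ by the witness $\tilde X$ of $\tilde\pi$, or by $Y^0$ if there is none. Step 3 of Appendix C.1 gives $\|\tilde X-X\|_F\le2\nu+4w$ with high probability. The exceptional event is handled as in Step 5.

For the lower bound, start from the initial matrix of Appendix C.2. For each pair and each of its candidates, decide freely whether to raise the entry of both members by $u$. All the resulting matrices belong to $\mathcal X_n(A)$. They form a hypercube of dimension $mk^2\asymp n(A\wedge n)$ with edges of length $2u$. Assouad's lemma gives a risk of order at least $\sqrt{n(A\wedge n)}$. ∎
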